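\documentclass{article}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\Var}{Var}
\newcommand*{\V}{\mathcal{V}}
\newcommand*{\E}{\mathcal{E}}
\newcommand*{\X}{\mathcal{X}}
\newcommand*{\C}{\mathcal{C}}
\newcommand*{\R}{\mathcal{R}}
\newcommand*{\Lab}{\mathcal{L}}
\newcommand*{\Ex}{\mathbb{E}}

\title{Dual Ascent with Exact Assignment Subproblems Cannot Solve the LP Relaxation of the Quadratic Assignment Problem in Any Small Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
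Many bounds for the quadratic assignment problem (QAP) are computed by block-coordinate ascent in the dual of a linear programming (LP) relaxation, with blocks that are linear assignment problems. Such methods can stop below the LP optimum, and where they stop depends on how the linear program is written. We prove that no small formulation removes this defect. For any $\varepsilon\in(0,1)$ and large $n$, consider a formulation of the $n\times n$ QAP of size at most $2^{n^{\varepsilon/21}}$ whose constraints and blocks do not depend on the costs. Suppose that each block is an assignment or flow problem, or has at most $n^{\varepsilon/21}$ equations. Then there is an instance with Lawler costs in $\{0,1\}$ for which the basic LP relaxation is tight and has value at least $n^{1-\varepsilon}$, but ascent from the trivial bound $0$ never improves it. This holds for every order of updates and every update rule that does not lower the bound, including exact relative-interior updates. A similar statement holds for the sparse incomplete QAP and for MAP inference in graphical models. The result is unconditional. Its proof combines a communication lower bound with an augmenting-path argument that reduces exact flow subproblems to approximate ones.
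\end{abstract}

\section{Introduction}

The \emph{quadratic assignment problem} (QAP) asks for a bijection between vertices and labels that minimizes a sum of unary and pairwise costs. Its linear programming (LP) relaxations are often too large for general-purpose solvers. Instead, one improves a dual solution by \emph{block-coordinate ascent} (BCA), which changes one group of dual variables at a time. The characteristic step solves a \emph{linear assignment problem} (LAP).

Dlask and Savchynskyy~\cite{DS} made this step as strong as possible: they solve the LAP exactly and choose its dual solution from the relative interior of the optimizers. The resulting bounds are often close to the LP optimum, but need not reach it. They also observed that the quality of the fixed points appears to change when the same relaxation is written differently. This raises the question whether \emph{some} formulation makes the method exact. There is much freedom here, since one can add variables, redundant or strengthening constraints, and further LAP blocks.

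We answer this question negatively. The formulations that we consider may be
\begin{itemize}
\item of size exponential in a small power of the size of the instance,
\item arbitrarily tight, even exact, and
\item equipped with exponentially many overlapping assignment and flow blocks.
\end{itemize}
The constraints and the list of blocks must be fixed before the costs are known. The order in which the blocks are used may depend on the costs.

\paragraph{Related Work}
Dual ascent with LAP subproblems was applied to the linearization of Adams and Johnson in~\cite{AJ,HG} and to the second and third level of the reformulation-linearization technique (RLT) in~\cite{RLT2,RLT3}. In computer vision, it is combined with message passing~\cite{Zhang,Hut,DS}. The relative-interior rule is due to~\cite{WPD}. Fixed points of BCA correspond to a form of constraint propagation~\cite{DW23}, and coordinate updates do not solve the usual dual of the LAP~\cite{DW22}. These negative results concern one formulation at a time.

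The closest published statement about \emph{all} formulations is that of Bessiere et al.~\cite{BKNW}: unit propagation on a polynomial-size encoding cannot simulate the alldifferent constraint. It rests on the monotone circuit lower bound for bipartite matching~\cite{Raz}, which is now exponential~\cite{CGRSS}. This argument does not apply once the LAP is available as a block, because a single update then decides whether a perfect matching exists.

Lower bounds on the size of LP relaxations~\cite{KMR} concern instances that no small linear program solves. Linear programs as monotone gates were introduced in~\cite{OP}, and circuits of such gates were recently shown to be large for the clique--colouring problem~\cite{She}. We need a separation of a different kind, because our instances are solved by the basic LP relaxation itself.

\paragraph{Contribution}
We construct, for every formulation of the above type, an instance on which BCA stays at the bound $0$, although the basic relaxation gives the true optimum, which is at least $n^{1-\varepsilon}$ (Theorem~\ref{th:main}). The costs are $0$ and $1$, so the failure is not a matter of numerical precision. Theorem~\ref{th:sparse} gives a version for formulations tailored to a fixed sparse structure. The class of blocks is close to the largest possible: we allow two non-zero entries $\pm1$ per column, whereas three would suffice to solve the relaxation in one update.

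The proof uses several known ideas. The hard instances are pigeonhole constraints composed with pointers, as in lifting theorems~\cite{RM,GGKS}. We follow the propagation using Razborov's approximation method~\cite{Raz} and spread sets, as in~\cite{GGKS,LMMPZ}. The communication bound adapts the symmetry argument of~\cite{RW} and the information-theoretic method of~\cite{BJKS,BBCR}. Paths are searched by bisection, as in~\cite{KW}.

These tools do not handle a flow block directly, because deciding exactly whether a flow exists needs much communication. We therefore reveal the random instance in independent portions, a device known as sprinkling in the theory of random graphs. We show that each portion is likely to route half of the supply that is still missing, and for this a short protocol is enough.

\paragraph{Structure of the Paper}
Section~\ref{se:form} defines formulations and states the results. Section~\ref{se:inst} describes the instances and reduces the results to a combinatorial statement. Section~\ref{se:comm} proves the communication bound. Section~\ref{se:blocks} applies it to the blocks and completes the proof.

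\section{Formulations of the QAP and Block-Coordinate Ascent}\label{se:form}

Let $(\V,\E)$ be a graph and let $\Lab_v\subseteq\Lab$ be the labels allowed for $v\in\V$. The cost of an assignment $x$, where $x_v\in\Lab_v$, is
\[
\theta(x)=\sum_{v\in\V}\theta_v(x_v)+\sum_{uv\in\E}\theta_{uv}(x_u,x_v).
\]
We call the numbers $\theta_v(\ell)$ and $\theta_{uv}(\ell,\ell')$ \emph{entries}, and say that $x$ \emph{uses} the entries in this sum. We consider three problems.
\begin{itemize}
\item In the $n\times n$ QAP, the graph is complete, $|\V|=|\Lab|=n$, all labels are allowed, and $x$ must be a bijection.
\item In the \emph{incomplete QAP}, each $\Lab_v$ contains a dummy label $\#$, and every other label may be used at most once.
\item In \emph{MAP inference}, also known as the weighted constraint satisfaction problem, $x$ is unrestricted.
\end{itemize}

The \emph{basic relaxation}~\cite{Zhang,DS} is
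\begin{subequations}\label{eq:basic}
\begin{align}
\min_{\mu\ge0}\;&\sum_{v,\ell}\theta_v(\ell)\mu_v(\ell)+\sum_{uv,\ell,\ell'}\theta_{uv}(\ell,\ell')\mu_{uv}(\ell,\ell')\\
\forall v:\;&\textstyle\sum_\ell\mu_v(\ell)=1\label{eq:basic:b}\\
\forall uv,\,\ell:\;&\textstyle\sum_{\ell'}\mu_{uv}(\ell,\ell')=\mu_u(\ell)\label{eq:basic:c}\\
\forall \ell\ne\#:\;&\textstyle\sum_v\mu_v(\ell)\le1,\label{eq:basic:d}
\end{align}
\end{subequations}
where~\eqref{eq:basic:c} is imposed for both ends of each edge and~\eqref{eq:basic:d} is omitted for MAP inference.

\subsection{Formulations and Blocks}

A \emph{formulation} is a primal-dual pair
\begin{equation}\label{eq:form}
\min\{c^{\top}\mu\mid A\mu=b,\ \mu\ge0\},\qquad
\max\{b^{\top}\lambda\mid A^{\top}\lambda\le c\},\qquad c=C\theta,
\end{equation}
together with a non-empty list of \emph{blocks}, which are sets of rows of $A$. The data $A$, $b$, $C\ge0$ and the blocks do not depend on $\theta$. We only require that the formulation gives a lower bound, in the following sense: for each feasible assignment $x$, there is a primal-feasible $\mu^x$ with
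\begin{equation}\label{eq:valid}
\forall\theta\ge0:\ (C\theta)^{\top}\mu^x\le\theta(x).
\end{equation}
Inequality constraints are expressed by slack variables. Since redundant rows are allowed, a block can represent any subspace of dual directions.

For $\theta\ge0$, the point $\lambda=0$ is dual feasible and gives the trivial bound $0$. An \emph{update} replaces $\lambda$ by a dual-feasible point that differs from it only within one block and whose objective is not lower. Exact maximization, with or without the relative-interior rule, is a special case.

It is convenient to treat the right-hand side as the column of an extra variable $\mu_0$. A \emph{solution of block} $K$ is then a vector $\mu\ge0$ with $\hat A\mu=0$, where $\hat A=[\,-b_K\mid A_K\,]$. We put $\mu^x_0=1$, so that $\mu^x$ solves every block.

We call $K$ a \emph{flow block} if, possibly after replacing its equations by an equivalent system, $\hat A$ is integral and all its columns but one have $\ell_1$-norm at most $2$. The remaining column is called \emph{exceptional}. A formulation has \emph{size at most $N$} if it has at most $N$ variables and at most $N$ blocks, and if each flow block has at most $N$ equations and an exceptional column of norm at most $N$.

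\begin{example}
Constraints~\eqref{eq:basic:b} and~\eqref{eq:basic:d} form a flow block, which is the (incomplete) LAP subproblem. So do the constraints~\eqref{eq:basic:b} and~\eqref{eq:basic:c} of a single edge, on which MPLP and MPLP++ operate. In both cases, the right-hand side is the exceptional column. Hence, all three methods compared in~\cite{DS} use only flow blocks.

The RLT relaxations contain LAP subproblems whose right-hand sides all equal one variable, the leader. These are flow blocks with the leader as the exceptional column. The equations that identify symmetric variables form flow blocks too.
\end{example}

\subsection{Main Results}

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1)$ and let $n$ be sufficiently large. Consider a formulation of the $n\times n$ QAP of size at most $2^{n^{\varepsilon/21}}$ in which each block is a flow block or has at most $n^{\varepsilon/21}$ equations. Then there is an instance with entries in $\{0,1\}$ such that
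\begin{enumerate}
\item[(a)] its optimal value equals that of the basic relaxation and is at least $n^{1-\varepsilon}$,
\item[(b)] every point reachable by updates from $\lambda=0$ has dual objective $0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sparse}
Let $k$ be sufficiently large. Fix the complete bipartite graph with parts of sizes $k+1$ and $k$, and give each vertex its own $k^8$ non-dummy labels. Consider a formulation of the incomplete QAP, or of MAP inference, for this graph and these labels. Assume that its size is at most $2^{\lfloor\sqrt k/10\rfloor}$ and that each block is a flow block or has at most $\sqrt k/10$ equations. Then there is an instance with entries in $\{0,1\}$ whose optimal value and basic relaxation both equal $1$, and for which statement~(b) of Theorem~\ref{th:main} holds.
\end{theorem}

Among the reachable points, take one with the fewest active constraints. It lies in the relative interior of the optimizers of every block, since otherwise an update would deactivate a constraint. The theorems thus provide a fixed point of the relative-interior rule with objective $0$.

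\begin{remark}
The assumption $C\ge0$ only fixes the starting point. Let $C$ be arbitrary, and suppose that the formulation attains the bound $0$ on each instance with a single entry $e$ equal to $1$ and the other entries $0$, say at $\lambda^e$. Starting from $\sum_e\theta_e\lambda^e$ is the same as starting from zero after replacing each column $C_e$ by $C_e-A^{\top}\lambda^e\ge0$.
\end{remark}

\begin{remark}
The restrictions on the blocks cannot simply be dropped. Replace each variable of~\eqref{eq:basic} by one copy per occurrence and link the copies by a chain of equations. Every variable then has at most three non-zero coefficients, all $\pm1$, and one update of the block of all equations solves the relaxation. Likewise, if blocks could be created after seeing the costs, a single combination of rows would point to a dual optimum.
\end{remark}

\section{Closed Sets and the Hard Instances}\label{se:inst}

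\subsection{Closed Sets}

A set $F$ of variable indices \emph{supports} index $j$ if every block has a solution that is positive at $j$ and zero outside $F$. In particular, $j\in F$ in this case. A set is \emph{closed} if it supports all of its elements. The next lemma is one direction of the known relation between BCA and propagation, cf.~\cite{DW23}.

\begin{lemma}\label{le:stall}
Let $J$ be closed, $0\in J$, $c\ge0$, and $c_j=0$ for all $j\in J\setminus\{0\}$. Then every point reachable by updates from $\lambda=0$ has objective $0$.
\end{lemma}
\begin{proof}
We show that updates preserve both the objective and the property that the reduced costs $c-A^{\top}\lambda$ vanish on $J\setminus\{0\}$. Let $\lambda'$ arise from $\lambda$ by an update of block $K$. By adding solutions of $K$ and rescaling, we obtain $\mu\ge0$ with $A_K\mu=b_K$ and support exactly $J\setminus\{0\}$. Then
\[
0\le\mu^{\top}(c-A^{\top}\lambda')=\mu^{\top}(c-A^{\top}\lambda)-b^{\top}(\lambda'-\lambda)=-b^{\top}(\lambda'-\lambda)\le0 .
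\]
Both inequalities are therefore equalities, which proves both claims.
\end{proof}

\begin{remark}
The theorems will follow from Lemma~\ref{le:stall}. They therefore remain true if we add any blocks for which all closed sets stay closed. An example is the block of constraints~\eqref{eq:basic:b} and~\eqref{eq:basic:c} of a subtree whose edge blocks are listed. Indeed, within a closed set containing $0$, each label or pair of labels of the tree extends edge by edge to a labeling of the whole tree. Updates along chains, stars and trees are thus covered.
\end{remark}

\subsection{Pigeons, Holes, and Names}

From now on, $k$ is sufficiently large and
\begin{equation}\label{eq:param}
L=\lfloor\sqrt k/10\rfloor,\qquad N=2^L,\qquad d=3L,\qquad s=60k,\qquad m=k^8 .
\end{equation}
We number the variables $0,\dots,N$, adding unused ones if necessary.

Let $W$ consist of $k+1$ \emph{pigeons} and $k$ \emph{holes}. A \emph{matching} is a set of disjoint pigeon--hole pairs, and $M(i)$ denotes the partner of $i$ in matching $M$. A \emph{labeling} is a map $x\colon W\to[m]=\{1,\dots,m\}$. A \emph{pattern} is a partial labeling $\alpha$, viewed as a set of pairs $(i,\alpha_i)$.

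A \emph{naming} $y$ is a set of triples $(i,a,i')$, where $a\in[m]$ and one of $i,i'$ is a pigeon and the other a hole. We read the triple as `label $a$ of $i$ names $i'$'. The naming \emph{accepts} a pattern $\alpha$ if there is a matching $M$ covering $\dom\alpha$ such that
\[
\forall i\in\dom\alpha:\ (i,\alpha_i,M(i))\in y .
\]
Acceptance is preserved when $y$ grows or $\alpha$ shrinks. No naming accepts a whole labeling, because no matching covers all pigeons. We call $y$ \emph{proper} if no label has two names and, for every $i$ and every $i'$ of the other kind, some label of $i$ names $i'$.

Suppose that a vector $\mu^x\ge0$ is given for each labeling $x$. Index $j$ is \emph{used} if $\mu^x_j>0$ for some $x$. Its \emph{core} $\alpha^j$ is then the largest pattern contained in all such $x$.

\begin{theorem}\label{th:core}
Consider a non-empty list of at most $N$ blocks, each being a flow block within the size bound $N$ or having at most $L$ equations. For each labeling $x$, let $\mu^x$ solve all blocks and satisfy $\mu^x_0=1$. Then there is a proper naming $y$ and a closed set $J\ni0$ such that every $j\in J$ is used and $y$ accepts its core.
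\end{theorem}

We prove this statement in Sections~\ref{se:comm} and~\ref{se:blocks}. First, we derive the main results from it.

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:sparse}]
For Theorem~\ref{th:main}, put $k=\lfloor n^{\varepsilon/10}\rfloor$ and $r=\lfloor n/(3k^9)\rfloor$. For large $n$, we have $r\ge n^{1-\varepsilon}$ and $L\ge n^{\varepsilon/21}$. Reserve $r$ disjoint copies of $W$ among the vertices, and give each reserved vertex $m$ \emph{private} labels, identified with $[m]$. This needs $r(2k+1)m\le n$ labels. For Theorem~\ref{th:sparse}, put $r=1$, identify the vertices with $W$, and regard all non-dummy labels as private.

Each labeling $x$ determines a feasible assignment: every copy of $i$ receives its private label $x_i$, and any other vertices receive the remaining labels arbitrarily. Let $\mu^x$ be the vector that~\eqref{eq:valid} provides for this assignment. Let $y$ and $J$ be given by Theorem~\ref{th:core}. Within each copy of $W$, define the costs as follows:
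\begin{itemize}
\item $\theta_i(\ell)=1$, unless $\ell$ is a private label of $i$ that has a name;
\item for a pigeon $i$ and a hole $h$, $\theta_{ih}(\ell,\ell')=1$ if $\ell$ is a private label of $i$ naming $h$, but $\ell'$ is not a private label of $h$ naming $i$.
\end{itemize}
All other entries are $0$.

We first compute the optimal values. Consider a feasible point of~\eqref{eq:basic} and one copy of $W$. Let $p_{ii'}$ be the total value of $\mu_i$ on the private labels of $i$ that name $i'$. Pigeon $i$ pays the unary cost $1-\sum_hp_{ih}$. By~\eqref{eq:basic:c}, edge $ih$ pays at least $p_{ih}-p_{hi}$. The copy therefore pays at least
\[
(k+1)-\sum_h\sum_ip_{hi}\ge(k+1)-k=1 .
\]
Conversely, take a matching that covers all holes, and give each covered vertex a label naming its partner. Give the remaining pigeon any private label that has a name. This costs exactly $1$. Hence, the instance and its basic relaxation both have the optimal value $r$.

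By Lemma~\ref{le:stall}, it remains to show that $c_j=0$ for $j\in J\setminus\{0\}$. Otherwise, some entry $e$ has $\theta_e=1$ and $C_{je}>0$. Apply~\eqref{eq:valid} to the costs whose only non-zero entry is $e$. We see that the assignment of every labeling $x$ with $\mu^x_j>0$ uses $e$. Since $j$ is used, $e$ involves only private labels, and its one or two vertex--label pairs belong to the core $\alpha^j$. As $y$ is proper and accepts $\alpha^j$, these labels have unique names, which come from one matching. Thus $\theta_e=0$, a contradiction.
\end{proof}

\section{A Communication Lower Bound}\label{se:comm}

\subsection{Decoupling One Component}

The \emph{maximal correlation} of a random pair $(\xi,\eta)$ is the largest correlation between a function of $\xi$ and a function of $\eta$. A \emph{rectangle} is an event of the form $\{\xi\in X,\ \eta\in Y\}$. The following lemma says that a large rectangle loses little probability when a typical component is made independent.

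\begin{lemma}\label{le:rect}
Let $(\xi_1,\eta_1),\dots,(\xi_q,\eta_q)$ be independent pairs of finite random variables, each pair with maximal correlation at most $1/2$. Let $P$ be their joint distribution. Let $Q_l$ be obtained from $P$ by making $\xi_l$ and $\eta_l$ independent while keeping their marginals. Then every rectangle $R$ with $P(R)>0$ satisfies
\[
\sum_{l=1}^q\max\{P(R)-Q_l(R),0\}\le4P(R)\ln\frac1{P(R)} .
\]
\end{lemma}
\begin{proof}
Fix $l$ and condition on $Z=(\xi_{<l},\eta_{>l})$. Given also $\xi_l$ and $\eta_l$, the remaining variables $\xi_{>l}$ and $\eta_{<l}$ are independent. Hence,
\[
P(R\mid Z,\xi_l,\eta_l)=f(\xi_l)\,g(\eta_l)
\]
for some non-negative functions $f,g$ depending on $Z$. Put $G=\sqrt{fg}$. With expectations taken over the pair $(\xi_l,\eta_l)$, we have $P(R\mid Z)=\Ex G^2$. By the Cauchy--Schwarz inequality, $Q_l(R\mid Z)=\Ex f\cdot\Ex g\ge(\Ex G)^2$. Therefore,
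\begin{equation}\label{eq:var}
P(R\mid Z)-Q_l(R\mid Z)\le\Var G\le2\,\Ex\Var(G\mid\eta_l)+2\,\Ex\Var(G\mid\xi_l).
\end{equation}
To see the last inequality, write $G_0=G-\Ex G$, and let $G_1$ and $G_2$ be its conditional expectations given $\eta_l$ and $\xi_l$, respectively. Let $S=\|G_1\|^2+\|G_2\|^2$, with $L^2$ norms. The correlation bound gives
\[
S=\langle G_0,G_1+G_2\rangle\le\|G_0\|\sqrt{3S/2},
\]
so $S\le\frac32\|G_0\|^2$. The two expected conditional variances thus add up to $2\|G_0\|^2-S\ge\frac12\Var G$.

Next, let $\pi=P(\cdot\mid R)$ and let $D$ denote relative entropy. For $\varphi\ge0$ with $\Ex\varphi=1$, Jensen's inequality yields
\[
\Var\sqrt\varphi=1-(\Ex\sqrt\varphi)^2\le-2\ln\Ex\sqrt\varphi\le\Ex[\varphi\ln\varphi].
\]
We apply this to $G^2$, normalized as a function of $\xi_l$. Averaging over $Z$ and $\eta_l$, we obtain
\begin{align*}
\Ex\Var(G\mid Z,\eta_l)&\le P(R)\,\Ex_\pi D\big(\pi(\xi_l\mid\xi_{<l},\eta_{\ge l})\,\big\|\,P(\xi_l\mid\eta_l)\big)\\
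&\le P(R)\,\Ex_\pi D\big(\pi(\xi_l\mid\xi_{<l},\eta)\,\big\|\,P(\xi_l\mid\eta_l)\big),
\end{align*}
where the second step uses convexity of $D$. By the chain rule, the sum of the last expression over $l$ is at most $P(R)D(\pi\|P)=P(R)\ln(1/P(R))$. The terms $\Ex\Var(G\mid Z,\xi_l)$ obey the same bound, with the components taken in reverse order. Averaging~\eqref{eq:var} over $Z$ and summing over $l$ finishes the proof.
\end{proof}

\subsection{Finding a Missing Variable Is Hard}

A \emph{sample} $w$ contains one list of $s$ labels for each ordered pair $(i,i')$ of vertices of different kinds. All labels are drawn independently and uniformly from $[m]$. We identify $w$ with the naming in which the labels of list $(i,i')$ are labels of $i$ that name $i'$.

Suppose that each index $j$ is assigned a family $\C(j)$ of patterns of size at most $d$. Define
\begin{equation}\label{eq:F}
F(y)=\{j\mid y\text{ accepts some pattern from }\C(j)\}.
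\end{equation}
This set grows with $y$. A labeling $x$ is \emph{covered} if it contains a pattern from $\C(j)$ for every $j\in\supp\mu^x$.

Let $\dens_\alpha(\X)$ be the fraction of the labelings containing $\alpha$ that belong to $\X$. A set $\X$ of labelings, all containing $\alpha$, is \emph{$\alpha$-spread} if $|\alpha|\le d$, $\dens_\alpha(\X)\ge2^{-d}$, and
\begin{equation}\label{eq:spread}
\dens_{\alpha\cup\beta}(\X)\le2^{|\beta|}\dens_\alpha(\X)
\end{equation}
for every pattern $\beta$ on vertices outside $\dom\alpha$.

We consider protocols in which Alice knows a labeling $x$ and Bob knows a sample $w$. They share random coins and exchange at most $2L^2$ bits, after which both know the output. We call such a protocol \emph{short}.

\begin{proposition}\label{pr:comm}
Let $\X$ be an $\alpha$-spread set of covered labelings. Let $y_0$ be a naming that accepts $\alpha$, and let $Y$ be a set of samples of probability at least $1/2$. Then no short protocol outputs, for every $(x,w)\in\X\times Y$, an element of $\supp\mu^x\setminus F(y_0\cup w)$ with probability at least $1/2$.
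\end{proposition}
\begin{proof}
Suppose that such a protocol exists, and put $\delta=\dens_\alpha(\X)$. Let $M_\alpha$ be a matching with at most $d$ pairs which shows that $y_0$ accepts $\alpha$. Call the vertices outside $M_\alpha$ \emph{free}. There are $k'\ge k-d$ free holes and $k'+1$ free pigeons.

Let $M\supseteq M_\alpha$ be a matching that covers all holes, and let $v$ be the pigeon that it misses. Define a distribution $P_M$ of pairs $(x,w)$ as follows. Draw a sample $w$. On $\dom\alpha$, let $x$ agree with $\alpha$. Choose $x_v$ uniformly and independently. For every other vertex $i$, let $x_i$ be the label at a uniformly random position of list $(i,M(i))$. Then $x$ is uniform among the labelings containing $\alpha$, so $P_M(x\in\X)=\delta$. Write $\tilde P_M=P_M(\cdot\mid x\in\X)$.

\emph{The sample is nearly uniform under $\tilde P_M$.} Its density with respect to the uniform distribution is $\Lambda(w)=P_M(x\in\X\mid w)/\delta$. Draw $x$ and $x'$ independently given $w$, and let $B$ be the set of vertices for which the same position was chosen twice. Given $B$, the two labelings share a uniform pattern on $B$ and are independent on the other vertices outside $\dom\alpha$. By~\eqref{eq:spread}, both belong to $\X$ with probability at most $2^{|B|}\delta^2$. Hence,
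\[
\Ex\Lambda^2\le\Ex\,2^{|B|}\le(1+1/s)^{2k+1}\le e^{1/20}.
\]
The total variation distance is thus at most $\frac12\sqrt{e^{1/20}-1}<0.12$, which gives $\tilde P_M(w\in Y)\ge0.38$.

\emph{The protocol locates $v$.} If the output $j$ belongs to $\supp\mu^x$, let $\beta$ be the first pattern from $\C(j)$ contained in $x$, in some fixed order, and put $I=\dom\beta$. Otherwise, and also if $w\notin Y$, put $I=\emptyset$. Under $\tilde P_M$, matching $M$ shows that $y_0\cup w$ accepts every pattern contained in $x$ that avoids $v$. So a correct output implies $v\in I$. Choosing $M$ uniformly and fixing the shared coins suitably, we get
\begin{equation}\label{eq:lower}
\Ex_M\tilde P_M(v\in I)\ge0.19 .
\end{equation}
With the coins fixed, the inputs with a given transcript form a rectangle, and within it $I$ depends only on $x$. Hence, the event $x\in\X$ has a partition $\R$ into rectangles on each of which $I$ is constant, with
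\[
|\R|\le2^{2L^2}(2k+2)^d+1 .
\]

\emph{This is impossible.} Distribution $P_M$ consists of the following independent components:
\begin{itemize}
\item for each free matched pigeon $u$, with $h=M(u)$, the pair formed by $(x_u,x_h)$ and the two lists $(u,h)$ and $(h,u)$;
\item for each non-free $i\notin\dom\alpha$, the pair formed by $x_i$ and the list $(i,M(i))$;
\item the pair formed by $x_v$ and all remaining lists, whose two members are independent.
\end{itemize}
Each component $(\xi,\eta)$ has maximal correlation at most $\sqrt{2/s}\le1/2$. Indeed, two copies $\xi,\xi'$ drawn independently given $\eta$ are independent unless a position repeats, which has probability at most $2/s$. So $\Ex[(\Ex[f(\xi)\mid\eta])^2]=\Ex[f(\xi)f(\xi')]\le(2/s)\Ex f^2$ whenever $\Ex f=0$.

Let $Q_{M,u}$ be $P_M$ with the component of $u$ decoupled. It has the same distribution of $x$. Let $\tau(M,u)$ be the total variation distance between the distributions that $P_M$ and $Q_{M,u}$, both conditioned on $x\in\X$, induce on $\R$. By Lemma~\ref{le:rect} and the fact that entropy on $\R$ is at most $\ln|\R|$,
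\begin{equation}\label{eq:tau}
\sum_u\tau(M,u)\le4\sum_{R\in\R}\frac{P_M(R)}\delta\ln\frac1{P_M(R)}\le4(\ln|\R|+d).
\end{equation}

Choose $u$ uniformly among the $k'$ free matched pigeons. Obtain $M^*$ from $M$ by giving the hole of $u$ to $v$. The pair $(M^*,v)$ has the same distribution as $(M,u)$. Moreover, $Q_{M,u}=Q_{M^*,v}$, because in both distributions exactly the labels of $u$, $v$, and $M(u)$ are drawn independently of $w$. Consequently,
\[
\Ex\,\tilde P_M(v\in I)\le\Ex\,\tilde P_{M^*}(v\in I)+2\,\Ex\,\tau(M,u).
\]
Given $M^*$, pigeon $v$ is uniform among $k'$ pigeons, and $|I|\le d$. So the first term on the right is at most $d/k'$. By~\eqref{eq:tau} and~\eqref{eq:param}, the whole right-hand side is at most
\[
\frac{d+8(\ln|\R|+d)}{k'}\le\frac{16\ln2}{100}+o(1)<0.12 ,
\]
which contradicts~\eqref{eq:lower}.
\end{proof}

\section{From Communication to Closed Sets}\label{se:blocks}

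In this section, $y$ is the union of $k$ independent samples, and the blocks are as in Theorem~\ref{th:core}.

\subsection{Flow Blocks as Networks}

Consider a flow block whose exceptional column has index $o$. Create two nodes $u^+$ and $u^-$ for each equation $u$, and one more node $z$. Let $\chi(u^\pm)$ be the unit vector of equation $u$ with sign $\pm$, and let $\chi(z)=0$. Let $\bar p$ denote the node with $\chi(\bar p)=-\chi(p)$.

Every column $e\ne o$ can be written as $\hat A_e=\chi(p)-\chi(q)$. We represent it by the two uncapacitated arcs $p\to q$ and $\bar q\to\bar p$. Define supplies by $\omega(u^\pm)=\mp\hat A_{uo}$ and $\omega(z)=0$.

If $\mu$ solves the block, putting $\mu_e$ on both arcs of each $e$ gives a flow with net outflow $\mu_o\omega$. Conversely, take a non-negative flow with net outflow $\sigma\omega$, where $\sigma\ge0$. Let $\mu_e$ be the average of its values on the two arcs of $e$, and put $\mu_o=\sigma$. Multiplying the balance equation of each node $p$ by $\chi(p)$ and summing shows that $\mu$ solves the block.

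Fix an integral supply vector $a$ with zero sum. For a set $F$ of indices, let $\Delta_a(F)$ be the least total positive part of the supply left unrouted by a non-negative flow on the arcs of $F$. By the max-flow min-cut theorem~\cite{Sch}, the minimum is attained by an integral flow, and
\begin{equation}\label{eq:cut}
\Delta_a(F)=\max\{a(S)\mid\text{no arc of $F$ leaves the node set $S$}\}.
\end{equation}

\begin{lemma}\label{le:path}
Let $a$ and $F$ be known to both players, with $\Delta=\Delta_a(F)>0$. Suppose that Alice has a non-negative integral flow $g$ with net outflow $a$, and that Bob has a set $F'\supseteq F$ with $\Delta'=\Delta_a(F')>\Delta/2$. Then they can exchange $L^2+O(L)$ bits and find, with probability at least $1/2$, an index outside $F'$ on one of whose arcs $g$ is positive.
\end{lemma}
\begin{proof}
Both players know an integral flow $f$ on the arcs of $F$ that attains $\Delta$. Alice decomposes $g-f$ into cycles and $\Delta$ simple paths of unit value, which lead from unrouted supply to unmet demand. A path traverses an arc forwards only if $g>f$ on it. An arc is traversed backwards by at most as many paths as is its value in $f$.

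Bob takes a set $S$ attaining~\eqref{eq:cut} for $F'$. Flow $f$ sends nothing out of $S$; let $\phi$ be the amount that it sends into $S$. The net supply that $f$ leaves unrouted in $S$ is $a(S)+\phi=\Delta'+\phi$. Hence, at least $\Delta'+\phi$ paths start in $S$ and end outside $S$. At most $\phi$ paths leave $S$ by traversing an arc backwards. So at least $\Delta'>\Delta/2$ paths start in $S$, end outside $S$, and leave $S$ only along forward arcs.

The players choose one of the $\Delta$ paths at random and bisect it. Alice announces the middle node of the current segment, and Bob says whether it lies in $S$. They keep the second half if it does, and the first half otherwise. There are at most $2N+1$ nodes, so $L+1$ rounds of $L+3$ bits suffice. Alice then announces the index of the remaining arc. On a path of the above kind, this is a forward arc leaving $S$. Thus $g$ is positive on it and its index is not in $F'$.
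\end{proof}

\subsection{Spread Sets Yield Solutions of All Blocks}

\begin{proposition}\label{pr:block}
Let $\C$ and $F$ be as in~\eqref{eq:F}. Let $\X$ be an $\alpha$-spread set of covered labelings, all of which satisfy $\mu^x_j>0$. Then
\[
\Pr\big[\,y\text{ accepts }\alpha\text{ and }F(y)\text{ does not support }j\,\big]\le2^{-k/2}.
\]
\end{proposition}
\begin{proof}
If $y$ accepts $\alpha$, then so does the union of some $d$ of its samples. Fix a block and a set of $d$ samples, and condition on any values of these samples whose union accepts $\alpha$. We reveal the other $k-d$ samples one by one.

At a given step, let $y_0$ be the union of the samples known so far and let $w$ be the next one. Write $F=F(y_0)$ and $F'=F(y_0\cup w)$. We will define a \emph{goal}, which implies that the block has a solution positive at $j$ and zero outside $F$, and a notion of \emph{progress}, which can occur at most $2L+6$ times. We claim that, until the goal is reached, each step makes progress with probability more than $1/2$. By Proposition~\ref{pr:comm}, it suffices to give a short protocol that finds an element of $\supp\mu^x\setminus F'$ with probability at least $1/2$ whenever $x\in\X$ and $w$ makes no progress.

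\emph{Blocks with at most $L$ equations.} The goal is the existence of the required solution, and progress means reaching it. Vector $\mu^x$ is a sum of extreme rays of the cone of solutions. One of them is positive at $j$, and it has at most $L+1$ non-zero coordinates. Alice announces their indices. If there is no progress, one of these is outside $F'$, and Bob announces it. This takes at most $(L+1)(L+2)$ bits.

\emph{Flow blocks.} If $j\ne o$, let $\partial$ be the net outflow of one unit on the first arc of $j$, and put $a_\sigma=\sigma\omega-\partial$ for $\sigma\in\{0,1\}$. If $j=o$, allow only $\sigma=1$ and put $a_1=\omega$. Abbreviate $\Delta_{a_\sigma}$ to $\Delta_\sigma$. The goal is that, for some allowed $\sigma$,
\begin{equation}\label{eq:goal}
j\in F,\qquad\Delta_\sigma(F)=0,\qquad\text{and }o\in F\text{ if }\sigma=1 .
\end{equation}
Given~\eqref{eq:goal}, we add back the unit on $j$, if $j\ne o$, and average the arcs to obtain the required solution. A step makes progress if $j$ or $o$ enters the set, or if $\Delta_\sigma(F')\le\Delta_\sigma(F)/2$ for some allowed $\sigma$ with $\Delta_\sigma(F)>0$. The numbers $\Delta_\sigma$ are non-increasing integers not exceeding $N+1$. Each can therefore be halved at most $L+2$ times, which gives the bound $2L+6$.

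In the protocol, Alice announces $\sigma=1$ if $\mu^x_o>0$, and $\sigma=0$ otherwise. In the first case, she rescales $\mu^x$ so that $\mu^x_o=1$. She now has a flow with net outflow $\sigma\omega$ on the arcs of $\supp\mu^x$. By integrality of flow polytopes~\cite{Sch}, she can round all its values to adjacent integers without changing the net outflow. If $j\ne o$, she can round up on the first arc of $j$, and she then removes one unit from this arc. The result is an integral flow $g\ge0$ with net outflow $a_\sigma$ on the arcs of $\supp\mu^x$.

Assume that there is no progress. If $j\notin F$, or if $\sigma=1$ and $o\notin F$, this index is also outside $F'$ and is a correct output. Otherwise, $\Delta_\sigma(F)>0$ because the goal has not been reached, and $\Delta_\sigma(F')>\Delta_\sigma(F)/2$. The players then use Lemma~\ref{le:path}. The protocol is short for large $k$, which proves the claim.

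If the goal is never reached, at most $2L+6$ of the $k-d$ steps make progress. By comparison with fair coin tosses, this has probability at most $(k+1)^{2L+6}2^{d-k}$. There are at most $N$ blocks and at most $k^d$ sets of samples. The total probability is thus $2^{-k+O(\sqrt k\log k)}\le2^{-k/2}$.
\end{proof}

\subsection{Construction of the Closed Set}

\begin{proof}[Proof of Theorem~\ref{th:core}]
We define families $\C_t(j)$ for $t=0,\dots,N+1$, and denote the corresponding sets~\eqref{eq:F} by $F_t(y)$. Put $\C_0(j)=\{\alpha^j\}$ if $j$ is used and $|\alpha^j|\le d$, and $\C_0(j)=\emptyset$ otherwise. Let $\C_{t+1}(j)$ consist of all patterns $\alpha$ with $|\alpha|\le d$ such that
\begin{equation}\label{eq:def}
\Pr\big[\,y\text{ accepts }\alpha\text{ and }F_t(y)\text{ does not support }j\,\big]\le2^{-k/2}.
\end{equation}
These families are not random. Let $U_t$ be the set of labelings covered with respect to each of $\C_0,\dots,\C_t$.

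We first show that $U_{N+1}$ contains at least half of all labelings. A labeling outside $U_0$ contains a core of size more than $d$, so such labelings form a fraction at most $(N+1)2^{-d}$.

Next, fix $t$ and $j$. Let $\X_0$ be the set of labelings $x\in U_t$ with $\mu^x_j>0$ that contain no pattern from $\C_{t+1}(j)$. Suppose that $\dens_\emptyset(\X_0)\ge2^{-d}$. Choose an inclusion-maximal pattern $\alpha$ with
\[
\dens_\alpha(\X_0)\ge2^{|\alpha|-d}.
\]
Then $|\alpha|\le d$, and maximality implies that the members of $\X_0$ containing $\alpha$ form an $\alpha$-spread set. Proposition~\ref{pr:block} gives $\alpha\in\C_{t+1}(j)$, which contradicts the definition of $\X_0$. Hence, each step removes a fraction at most $(N+1)2^{-d}$ of the labelings. In total, we lose at most $(N+2)(N+1)2^{-d}\le1/2$.

We now show that the following three events occur together with positive probability.
\begin{enumerate}
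\item[(i)] \emph{$0\in F_{N+1}(y)$.} The set $U_{N+1}$ is $\emptyset$-spread, since its density is at least $1/2$. Apply Proposition~\ref{pr:comm} to $\C_{N+1}$, $y_0=\emptyset$, and the protocol that always outputs $0$. It shows that the samples $w$ with $0\notin F_{N+1}(w)$ have probability less than $1/2$. So this event has probability more than $1/2$.
\item[(ii)] \emph{For all $t\le N$, $F_t(y)$ supports every element of $F_{t+1}(y)$.} There are $2^{O(\sqrt k\log k)}$ triples $(t,j,\alpha)$ with $|\alpha|\le d$. By~\eqref{eq:def}, this event has probability $1-o(1)$.
\item[(iii)] \emph{$y$ is proper.} All lists are non-empty. Each of the $2k+1$ vertices draws $O(k^3)$ labels out of $k^8$, so with probability $1-O(1/k)$ no vertex draws a label twice.
\end{enumerate}

Fix $y$ satisfying (i)--(iii). By~(ii), we have $F_0(y)\supseteq F_1(y)\supseteq\dots\supseteq F_{N+1}(y)$. The first set has at most $N+1$ elements and the last one contains $0$. Therefore, $F_t(y)=F_{t+1}(y)$ for some $t$. This set $J$ contains $0$ and is closed by~(ii). Finally, $J\subseteq F_0(y)$ says that each $j\in J$ is used and that $y$ accepts its core.
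\end{proof}

\section{Conclusion}

We have shown that dual ascent with a fixed list of assignment, flow, and small blocks cannot match the basic LP relaxation of the QAP on all instances, unless the formulation has size $2^{n^{\Omega(1)}}$. Neither a tighter relaxation nor a better choice among block optimizers changes this. The same holds for the incomplete QAP and for MAP inference.

The result concerns the worst case, uses general Lawler costs, and has a small exponent. It is thus consistent with the good bounds that such methods attain on benchmarks~\cite{DS}. It does show what a method with a guarantee has to do differently. For example, it can generate blocks from the costs, use blocks beyond flows, or leave the monotone scheme as subgradient, smoothing, and $\varepsilon$-scaling methods do. We do not know whether the theorems extend to all totally unimodular blocks, or to formulations that only need to handle Koopmans--Beckmann costs.

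\end{document}
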